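\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\title{The I/O Complexity of Attention by Direct Counting, or\\
Why is FlashAttention Optimal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Saha and Ye proved that attention on $N$ tokens of dimension $d$, computed by
standard matrix multiplication with a cache of size $M$, has I/O complexity
$\Theta(\min(N^2d/\sqrt M,\,N^2d^2/M))$. For $M\ge d^2$ they extended the lower
bound to every way of computing $QK^T$ over a large finite field and, at the
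price of a factor $\log^2N$, over $\F_2$.

We derive their lower bounds from two short, self-contained counts. The first
treats standard multiplication for all cache sizes at once. It needs no
partition theorem and no earlier bound for matrix multiplication. The second
treats arbitrary algorithms over all finite fields at once. It uses a uniformly
random input, and needs no Vandermonde matrices or BCH codes. As a by-product,
the factor $\log^2N$ disappears when $d\ge4\log_2(10N)$.
\end{abstract}

\section{Introduction}

Attention, the central operation of the Transformer \cite{VSP17}, maps three
$N\times d$ matrices $Q,K,V$ to $\mathrm{softmax}(QK^T)V$. Much of its cost lies
in moving data between a cache of $M$ words and a large slow memory.
FlashAttention \cite{DFE22} moves only $O(N^2d^2/M)$ words, because it never
stores $QK^T$. Saha and Ye \cite{SY24} showed that this is optimal for
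$M\ge d^2$, even if fast matrix multiplication is allowed. For standard
multiplication they also found the optimal cost when $M<d^2$.

Their lower bounds come from four arguments. For standard multiplication, they
treat a large cache with the partition theorem of Hong and Kung \cite{HK81}, and
a small cache by a reduction to the Hong--Kung bound for matrix products. For
general algorithms they pass to a communication problem, which they analyze once
with Vandermonde matrices and once with BCH codes.

We replace the first two arguments by one count and the last two by another. No
result from the literature is used without proof.

\subsection{Related Work}

The shortest earlier argument that we know of is due to Bentley, Chowdhury, Chen
and Gregory \cite[Theorem 3.3]{BCCG}. They condense the proof of \cite{SY24} for
standard multiplication and $M=\Omega(d^2)$ into a paragraph, and we claim no
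gain on that case taken alone. They count finished inner products, which cannot
give a bound beyond the order $N^2$. To reach all cache sizes by that route, one
still needs the reduction in \cite{SY24} and a proof of the matrix
multiplication bound, either from \cite{HK81} or by the Loomis--Whitney
inequality \cite{ITT04}. Lemma~\ref{lem:products} takes the place of all three
steps. For general algorithms we know of no earlier proof besides that of
\cite{SY24}. Other work studies the I/O complexity of backward passes
\cite{LLS24,GCL26} and of approximate attention \cite{PSZ26}.

Our ingredients have the following origins. Cutting a run into epochs goes back
to \cite{HK81}, as does splitting the rows of a matrix at a threshold of order
$\sqrt M$. The observation that an inner product needs either two whole rows or
a partial sum carried between epochs is from \cite{SY24}. That paper also views
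an epoch as a short message, following \cite{PS14}, and introduces the division
into long and short rows and columns that we use in Section~\ref{sec:general}.
The union bound over machine states on a random input is the method of Borodin
and Cook \cite{BC82}, which Abrahamson \cite{Abr91} applied to matrix products.
Lemma~\ref{lem:fresh} is the count behind the Gilbert--Varshamov bound
\cite{Var57}. The upper bounds are known \cite{DFE22,Dao23,SY24} and are included
for completeness.

\subsection{Our Contributions}

We first reprove Theorem 3.1 of \cite{SY24}.

\begin{restatable}{theorem}{standardthm}\label{thm:standard}
For $M\ge3$, attention with standard matrix multiplication has I/O complexity
\[
\Theta\left(Nd+\min\left(\frac{N^2d}{\sqrt M},\frac{N^2d^2}{M}\right)\right).
\]
\end{restatable}

The term $Nd$ is the size of the output and is left implicit in \cite{SY24}. The
second term absorbs it in the usual range $d\le N$, $M\le Nd$.

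The proof calls a row of $K$ light if an epoch sees fewer than
$\tau=\min(d,\sqrt M)$ of its entries. Since $\tau\le d$, any work on a light row
must pass a partial sum into or out of the epoch. Since $\tau\le\sqrt M$, the
bound on this work is no larger than the bound for the few heavy rows. So this
one threshold serves both cache regimes.

Our second theorem makes no assumption on how $QK^T$ is computed.

\begin{restatable}{theorem}{generalthm}\label{thm:general}
Let $\F_q$ be any finite field, and put $L=1+\lceil\log_qN\rceil$ and
$k=\lceil d/L\rceil$. Every attention algorithm over $\F_q$ that computes $QK^T$
explicitly has I/O complexity
\[
\Omega\left(\min\left(\frac{N^2k^2}{M},\,N^2\right)\right).
\]
\end{restatable}

For $q>N$ we have $k\ge d/2$, which gives $\Omega(\min(N^2d^2/M,N^2))$. This is
Theorem 4.8 of \cite{SY24}. For $q=2$ we have $k\ge d/(3\log_2N)$, which gives
$\Omega(\min(N^2d^2/(M\log^2N),N^2))$. This is their Theorem 4.14.

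The proofs in \cite{SY24} construct matrices in which every small set of rows is
independent. We take random matrices and disregard any row that is a short
combination of earlier ones. In expectation a quarter of the entries of $QK^T$
remain, and that is enough. This argument also allows the positions computed in
an epoch to depend on the input.

\section{Preliminaries}

We write $A[i]$ for row $i$ of a matrix $A$, and $A[i,j]$ for an entry.
Throughout, $N\ge2$ and $d\ge1$, and all implied constants are absolute.

\subsection{The Attention Mechanism}

The rows of $Q$ are \emph{queries}, the rows of $K$ are \emph{keys}, and the
entries of $QK^T$ are \emph{scores}. The output is $D^{-1}AV$, where $A$ is the
entrywise exponential of $QK^T$ and $D$ is diagonal with
$D[i,i]=\sum_jA[i,j]$.

\subsection{The Memory Hierarchy}

An algorithm computes in a cache of $M$ words. Its input and output reside in an
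unbounded memory. An \emph{I/O} reads or writes one word of memory, and $C$
denotes the algorithm's worst-case number of I/Os.

Writing the output forces $C\ge Nd$. If $M\ge Nd$, this gives $C\ge N^2d^2/M$,
which implies all our lower bounds. In proving them we therefore assume
$M<Nd\le C$. Cut a run into \emph{epochs} immediately after every $M$-th I/O.
Each epoch has at most $M$ I/Os, and
\begin{equation}\label{eq:epochs}
\text{the number of epochs is at most } C/M+1\le 2C/M.
\end{equation}

\subsection{Red-Blue Pebble Game}

The game of \cite{HK81} is played on a directed acyclic graph whose edges lead
from operands to results. Red pebbles mark values in the cache, and at most $M$
may be present at a time. Blue pebbles mark values in memory. A \emph{read} puts
a red pebble on a blue vertex, and a \emph{write} puts a blue pebble on a red
vertex. An \emph{evaluation} puts a red pebble on a non-input vertex whose
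operands are all red. Pebbles may be removed freely, and a vertex may be
evaluated many times. The game starts with blue pebbles on the inputs and must
end with blue pebbles on the outputs.

\subsection{Computational Graph for the Attention Mechanism}

With standard multiplication, score $(i,j)$ is the root of a binary summation
tree $T_{ij}$ whose $d$ leaves are the \emph{products} $Q[i,\ell]K[j,\ell]$.
These $N^2$ trees are disjoint. The rest of the graph computes $A$, $D$, $AV$ and
$D^{-1}AV$ from their definitions, so every score has a path to an output. The
algorithm may choose the order of each summation, and the lower bound holds for
every choice.

\section{I/O Complexity of Attention}

\standardthm*

\subsection{Lower Bound for All Cache Sizes}

To allow for recomputation, we first assign each tree vertex to a single epoch.
Select one evaluation of the root of $T_{ij}$. For each of its operands in the
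tree, select the evaluation that produced the copy it used, possibly by way of
writes and reads. Continue down to the leaves. A tree vertex \emph{belongs} to
the epoch of its selected evaluation.

\begin{lemma}\label{lem:products}
Let $\tau=\min(d,\sqrt M)$. At most $12M^2/\tau$ products belong to any one
epoch.
\end{lemma}

\begin{proof}
Let $W$ be the set of vertices that are red at the start or end of the epoch, or
are read or written during it. Then $|W|\le3M$, and every value that passes into
or out of the epoch lies in $W$. In particular, $W$ contains both factors of
each product belonging to the epoch. Call a key \emph{heavy} if at least $\tau$
of its entries lie in $W$, and \emph{light} otherwise.

There are at most $3M/\tau$ heavy keys. A product $Q[i,\ell]K[j,\ell]$ is
determined by $j$ and the vertex $Q[i,\ell]\in W$. So heavy keys account for at
most $9M^2/\tau$ products.

Suppose that $K[j]$ is light and some leaf of $T_{ij}$ belongs to the epoch.
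Fewer than $\tau\le d$ of its leaves do, so another leaf does not. Hence some
edge of $T_{ij}$ has exactly one end belonging to the epoch. The operand on this
edge passes into or out of the epoch, so $T_{ij}$ meets $W$. The trees are
disjoint, so at most $3M$ of them meet $W$. Light keys thus account for at most
$3M\tau\le3M^2/\tau$ products.
\end{proof}

There are $N^2d$ products, so \eqref{eq:epochs} gives
$N^2d\le(2C/M)(12M^2/\tau)$. That is,
\[
C\ge\frac{N^2d\,\tau}{24M}
=\frac1{24}\min\left(\frac{N^2d}{\sqrt M},\frac{N^2d^2}{M}\right).
\]
Together with $C\ge Nd$, this is the lower bound of Theorem~\ref{thm:standard}.

\subsection{Matching Upper Bounds}

If $3\le M<64$, it suffices to spend at most three I/Os on each of the $O(N^2d)$
vertices. So let $M\ge64$.

\paragraph{Large cache: $M\ge d^2$.}
Here $M\ge8d$. Put $b=\lfloor M/(8d)\rfloor$. Hold $b$ queries in the cache,
with running sums for the corresponding rows of $AV$ and entries of $D$. Read the
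pairs $K[j],V[j]$ one at a time. For each cached query $Q[i]$, compute $A[i,j]$
and add $A[i,j]V[j]$ and $A[i,j]$ to its sums. After the last pair, normalize and
write the $b$ output rows, and move on to the next $b$ queries. This uses at most
$b(2d+1)+2d+3\le M$ words and $2Nd+2Nd\lceil N/b\rceil=O(Nd+N^2d^2/M)$ I/Os.

\paragraph{Small cache: $M<d^2$.}
Put $b=\lfloor\sqrt M/2\rfloor<d$. To multiply an $m\times n$ matrix by an
$n\times p$ matrix, accumulate one $b\times b$ block of the result at a time,
reading at most $b$ entries of each factor for each inner index. This uses at
most $b^2+2b+2\le M$ words and $mn\lceil p/b\rceil+np\lceil m/b\rceil+mp$ I/Os.
Compute $QK^T$ and $AV$ in this way. The exponentials, row sums and normalization
take $O(N^2+Nd)$ further I/Os. The total is
$O(N^2d/b+N^2+Nd)=O(Nd+N^2d/\sqrt M)$. This completes the proof of
Theorem~\ref{thm:standard}. \qed

\section{I/O Complexity of Attention with Fast Matrix Multiplication}
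\label{sec:general}

As in \cite{SY24}, we now let $Q,K\in\F_q^{N\times d}$ and let each word hold one
element of $\F_q$. Beyond writing its $Nd$ output words, the algorithm is only
required to obtain every score at some moment. It need not store the scores, and
the softmax plays no role.

\begin{definition}
In each step, an \emph{algorithm over $\F_q$} may announce any set of scores,
giving their positions and values. It then rewrites its cache, and performs one
I/O or halts. All these choices are arbitrary functions of the cache contents and
the number of I/Os performed so far. The algorithm \emph{computes $QK^T$
explicitly} if, on every input, all announcements are correct and every position
is announced at least once.
\end{definition}

Announcements cost nothing. An algorithm that stores bits and multiplies $0/1$
matrices over the integers is also covered: reduce its announcements modulo $2$.

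Fix $V$ arbitrarily, and draw $Q$ and $K$ independently and uniformly at random.

\subsection{I/O Complexity and Compression}

Fix $t$, and let $S$ be the set of positions announced in epoch $t$. If the run
ends before that epoch, $S$ is empty. Define
\[
\alpha=\sum_i\operatorname{rank}\{K[j]:(i,j)\in S\},\qquad
\beta=\sum_j\operatorname{rank}\{Q[i]:(i,j)\in S\}.
\]

\begin{lemma}\label{lem:rank}
We have $\E[\alpha],\E[\beta]\le4M$ and $\E[\alpha\beta]\le16M^2$.
\end{lemma}

\begin{proof}
The announcements of epoch $t$ are determined by a string $\sigma\in\F_q^{2M}$,
namely the cache at its start followed by the words it reads, padded with zeros.
Fix $K$ and a possible value of $\sigma$. The announcements then form a fixed
system of linear equations in the entries of $Q$, and its rank is $\alpha$. Every
$Q$ that produces $\sigma$ solves this system, so $\sigma$ occurs with
probability at most $q^{-\alpha}$. Summing over the strings with $\alpha\ge r$
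and averaging over $K$ gives $\Pr[\alpha\ge r]\le q^{2M-r}$ for $r\ge1$. Hence
\[
\E[\alpha^2]\le\sum_{r\ge1}(2r-1)\min(1,2^{2M-r})=4M^2+4M+3\le16M^2.
\]
The same holds for $\beta$ by exchanging $Q$ and $K$. Now apply Cauchy--Schwarz.
\end{proof}

\subsection{Lower Bound for All Finite Fields}

\generalthm*

Call a row of $Q$ or $K$ \emph{fresh} if it is not a linear combination of fewer
than $k$ earlier rows of the same matrix. The zero vector counts as the empty
combination.

\begin{lemma}\label{lem:fresh}
Any $k$ or fewer fresh rows of one matrix are linearly independent. Each row is
fresh with probability at least $1/2$.
\end{lemma}

\begin{proof}
In a dependence among at most $k$ rows, the last row with a nonzero coefficient
is not fresh. For the second claim, fix the earlier rows. A combination of fewer
than $k$ of them is described by $k-1$ pairs of an index and a coefficient. So at
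most $(Nq)^{k-1}\le q^{L(k-1)}\le q^{d-1}$ of the $q^d$ vectors are excluded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Call a position $(i,j)$ fresh if $Q[i]$ and $K[j]$ are both fresh. The expected
number of fresh positions is at least $N^2/4$.

Fix an epoch, and let $I$ be the set of fresh positions it announces. A row
containing $r$ positions of $I$ contributes at least $\min(r,k)$ to $\alpha$, by
Lemma~\ref{lem:fresh}. Call the row \emph{short} if $r<k$ and \emph{long}
otherwise. Then the short rows hold at most $\alpha$ positions of $I$ in total,
and at most $\alpha/k$ rows are long. The same is true of columns, with $\beta$
in place of $\alpha$. Every position lies in a short row, in a short column, or
where a long row meets a long column. Therefore
\begin{equation}\label{eq:count}
|I|\le\alpha+\beta+\frac{\alpha\beta}{k^2}.
\end{equation}
Every fresh position is announced in some epoch. Taking expectations with
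Lemma~\ref{lem:rank} and summing over the epochs with \eqref{eq:epochs}, we get
\[
\frac{N^2}{4}\le\frac{2C}{M}\left(8M+\frac{16M^2}{k^2}\right)
\le48\,C\max\left(1,\frac{M}{k^2}\right).
\]
Thus $C\ge\frac1{192}\min(N^2k^2/M,\,N^2)$.
\end{proof}

\subsection{Binary Matrices Without the Logarithm}

Both theorems are now proved. We add a consequence of the same count, which
sharpens the binary bound of \cite{SY24} when $d\ge4\log_2(10N)$.

\begin{proposition}
If $d\ge4\log_q(10N)$, then Theorem~\ref{thm:general} holds with
$k=\lceil d/2\rceil$.
\end{proposition}

\begin{proof}
Fix $m\le k$ row indices of $K$ and reveal these rows in order. Each lies in the
span of those before it with conditional probability at most
$q^{m-1-d}\le q^{-d/2}$. So their rank is below $m/2$ with probability at most
$2^mq^{-dm/4}\le(5N)^{-m}$. The sum of these probabilities over all nonempty sets
of at most $k$ rows is at most $\sum_{m\ge1}5^{-m}=1/4$. The same applies to $Q$.

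Hence, with probability at least $1/2$, for all $r$ every $r$ rows of either
matrix have rank at least $\min(r,k)/2$. On such inputs the proof of
\eqref{eq:count} applies to all of $S$ and gives
$|S|\le2\alpha+2\beta+4\alpha\beta/k^2$. So the sum of the right side over the
epochs is at least $N^2$ with probability at least $1/2$. By
Lemma~\ref{lem:rank} and \eqref{eq:epochs},
$N^2/2\le(2C/M)(16M+64M^2/k^2)$, and the claim follows.
\end{proof}

\section{Conclusion}

The lower bounds of Saha and Ye follow from two choices. The threshold
$\min(d,\sqrt M)$ removes the distinction between small and large caches, and a
uniformly random input removes the distinction between small and large fields. As
in their work, the bounds concern algorithms that compute every score. We have
not addressed algorithms that avoid doing so, or the exact complexity with fast
matrix multiplication when $M<d^2$.

\end{document}
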